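# Continuous Selections of Solutions for Lipschitzian Equations of Constant Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a finite-dimensional Lipschitzian equation near a point at which all elements of Clarke's generalized Jacobian have the same rank $r$, possibly smaller than both the number of equations and the number of unknowns. We also assume that the rank of the derivative does not exceed $r$ almost everywhere nearby. No nonsingular block common to the generalized Jacobian is required. We prove that the mapping is metrically regular relative to its local image, that the equation has a continuous and calm selection of solutions, and that the local image is a neighborhood retract of Hausdorff dimension $r$. If the closed convex hull of all derivatives of a globally Lipschitzian mapping has constant rank, the mapping factors into a bi-Lipschitzian embedding and a mapping with surjective generalized Jacobians. Applications include functional dependence of Lipschitzian functions and error bounds under a nonsmooth constant rank constraint qualification.

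**Keywords** Nonlinear equation · Clarke's generalized Jacobian · Rank theorem · Continuous selection of solutions · Generalized inverse · Error bound

**Mathematics Subject Classification** 26B10 · 47J07 · 49J52 · 49J53

## 1 Introduction

Clarke's theorem [1] inverts a Lipschitzian mapping near a point where its generalized Jacobian consists of nonsingular operators. When these operators are only surjective, the mapping is open by Pourciau's theorem [2], and Arutyunov, Izmailov and Zhukovskiy [3] proved that it has a continuous and calm right inverse. Related results in Banach spaces can be found in [4,5]. All of them concern mappings that are locally onto.

For smooth equations that are not locally onto, such as systems with redundant constraints, the basic tool is the rank theorem. Lipschitzian versions go back to Auslender [6] and to Butler, Timourian and Viger [7]. To the best of our knowledge, the available arguments straighten the mapping by Clarke's theorem, and so need one $r\times r$ block that is nonsingular for the whole generalized Jacobian. Bartl and Fabian [8] showed that such a block may fail to exist in all linear coordinates, even at full rank.

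This paper solves the selection problem for every rank, with no common block. Suppose that all elements of $\partial f(\bar x)$ have rank $r$, and that $\operatorname{rank}f'(x)\le r$ almost everywhere near $\bar x$. Theorem 5.1 gives a linear estimate of the distance to the solution set of $f(x)=y$, for all $y$ near $f(\bar x)$ in the local image of $f$. It also gives solutions depending continuously on $y$ and on the starting point, and shows that the local image is $r$-dimensional. At full row rank we recover the covering theorem of [2] and, apart from the value of the calmness constant, the local theorem of [3].

Two difficulties are absent at full rank. First, the residual $|f(x)-y|$ may have local minimizers that are not solutions, so the descent argument of [3] does not apply. Second, an upper bound on the rank does not by itself bound the dimension of the image: Kaufman [9] constructed a $C^1$ mapping of a cube onto a square with derivative of rank at most one.

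In Section 4 we prove a global factorization, Theorem 4.1, for mappings whose derivatives lie in a single compact convex set of rank $r$ operators. In Section 5 such mappings serve as approximate models of $f$ at every small scale. The rank bound produces a noncontractible sphere in the complement of a solution set, and we transport this sphere from one scale to the next. Section 6 contains applications.

Several ingredients are borrowed. The reduction in Lemma 3.2 follows the theory of matrix spaces of bounded rank [10], and the rigidity of subspaces without rank-one matrices is classical [11]. Closed forms obtained from a rank bound were used in [12]. Approximation at all scales is in the spirit of Reifenberg [13]. The full-rank step rests on [3, Lemma 3.1].

## 2 Formal Problem Setting

All spaces are Euclidean, $B^n(x,\rho)$ is a closed ball, $S^{r-1}$ is the unit sphere in $\mathbb R^r$, and $\mathcal H^r$ is Hausdorff measure. By $\sigma_r(A)$ we denote the $r$th largest singular value of an operator $A$. If $\operatorname{rank}A=r$, then every $z\in\operatorname{im}A$ has a preimage of norm at most $|z|/\sigma_r(A)$. The generalized Jacobian $\partial f(\bar x)$ is the convex hull of the limits of $f'(x)$ as $x\to\bar x$ through points of differentiability.

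Our starting point is the following result [3, Theorem 4.1].

**Theorem 2.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be Lipschitz-continuous near $\bar x$, and let $\sigma_s(A)>k>0$ for all $A\in\partial f(\bar x)$. Then there is a continuous mapping $x(\cdot)$, defined near $f(\bar x)$, with $f(x(y))=y$ and $|x(y)-\bar x|\le|y-f(\bar x)|/k$.*

We replace surjectivity by two assumptions, where $r\ge1$.

**(A1)** $\operatorname{rank}f'(x)\le r$ for almost all $x$ near $\bar x$.

**(A2)** There is a linear operator $\Pi:\mathbb R^s\to\mathbb R^m$ such that $\operatorname{rank}\Pi A=r$ for all $A\in\partial f(\bar x)$.

The main case is $\Pi=I$. In particular, both assumptions hold if all elements of $\partial f(x)$ have rank $r$ for all $x$ near $\bar x$. A general $\Pi$ also covers mappings $f=(g,\Phi\circ g)$, where $\partial g(\bar x)$ consists of surjective operators and $\Phi$ is an arbitrary Lipschitzian mapping.

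The first example, a variant of the phenomenon found in [8], shows that the problem cannot be reduced to full rank by discarding unknowns or equations.

*Example 2.1* Let $U_j$ be the rotation of the plane through $2\pi j/3$, and set
$$A_j(u,t):=U_j\big(\langle U_je_1,u\rangle,\ t\big),\qquad (u,t)\in\mathbb R^2\times\mathbb R,\quad j=0,1,2.$$
The triangle $\mathcal B:=\operatorname{conv}\{A_0,A_1,A_2\}$ consists of surjective operators. This is clear at the vertices, and every other element is positive definite on $\mathbb R^2\times\{0\}$. The vector product of the rows of $A\in\mathcal B$ spans $\ker A$. At the vertices it equals $(-U_je_2,0)$, and these three vectors sum to zero. By continuity, every plane through the origin contains $\ker A$ for some $A\in\mathcal B$.

By [14], there are Lipschitzian mappings $g,h$ with $\partial g(0)=\mathcal B$ and $\partial h(0)=\{A^*:A\in\mathcal B\}$. The mapping $f(u,v):=(g(u),h(v))$ of $\mathbb R^5$ to itself satisfies (A1) and (A2) with $r=4$ and $\Pi=I$. However, no four-dimensional subspace is mapped injectively by all elements of $\partial f(0)$, and (A2) fails for every $\Pi:\mathbb R^5\to\mathbb R^4$. These properties survive $C^1$ changes of variables on both sides.

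*Example 2.2* The mapping $f(t):=(t,\,3t\sin\ln|t|)$, $f(0):=0$, satisfies (A1) and (A2) with $r=1$ and $\Pi=I$. The residual $|f(t)|$ has nonzero local minimizers arbitrarily close to $0$.

Finally, (A2) cannot be weakened to "$\operatorname{rank}A\ge r$ for all $A\in\partial f(\bar x)$".

*Example 2.3* Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with zero sum, and define $f:\mathbb R^2\to\mathbb R^3$ by
$$f_i(x):=\max\Big\{0,\ \min_{j\ne i}\langle a_i-a_j,x\rangle\Big\}.$$
Almost everywhere, $f'(x)=e_i(a_i-a_j)^{\top}$ for some $i\ne j$. The functional $A\mapsto\sum_i\langle e_i,Aa_i\rangle$ equals $3/2$ on these matrices, so $0\notin\partial f(0)$. For $t>0$ we have $f(-ta_3)=0$, and $f_3$ vanishes near $-ta_3$. Hence the points $\varepsilon e_3$ of the image, $\varepsilon>0$, have no preimages near $-ta_3$. Assertions (a) and (b) of Theorem 5.1 below both fail.

## 3 Preliminaries

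For a nonempty compact convex set $\mathcal A$ of operators from $\mathbb R^n$ to $\mathbb R^m$, let $\mathcal G(\mathcal A)$ be the class of Lipschitzian mappings $G:\mathbb R^n\to\mathbb R^m$ with $G'(x)\in\mathcal A$ almost everywhere. Mollification gives the mean-value property
$$G(x')-G(x)\in\mathcal A(x'-x)\qquad\forall\,x,x'\in\mathbb R^n. \tag{1}$$

**Lemma 3.1** *Let $\mathcal B$ be a compact convex set of operators from $\mathbb R^n$ to $\mathbb R^r$, with $\sigma_r(B)\ge\kappa>0$ and $\|B\|\le b$ for $B\in\mathcal B$. For every $g\in\mathcal G(\mathcal B)$ there is a continuous mapping $R:\mathbb R^n\times\mathbb R^r\to\mathbb R^n$ such that*
$$g(R(x,p))=p,\qquad |R(x,p)-x|\le C|g(x)-p|, \tag{2}$$
*where $C$ depends only on $\kappa$ and $b$.*

*Proof* By [3, Lemma 3.1], there is a continuous $\xi:S^{r-1}\to S^{n-1}$ with $\langle B\xi(v),v\rangle\ge\kappa$ for all $B\in\mathcal B$ and $v\in S^{r-1}$. For $z:=p-g(x)$, set $x^+:=x+\kappa b^{-2}|z|\,\xi(z/|z|)$, with $x^+:=x$ if $z=0$. This point depends continuously on $(x,p)$, and (1) gives
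$$|p-g(x^+)|^2\le(1-\kappa^2/b^2)|z|^2.$$
The iterates of $x\mapsto x^+$ therefore converge geometrically and locally uniformly. Their limit is the required mapping. □

Now let all elements of $\mathcal A$ have rank $r$. Define
$$E:=\bigcap_{A\in\mathcal A}\operatorname{im}A,\qquad N:=\sum_{A\in\mathcal A}\ker QA,\qquad P_A:=QA|_N, \tag{3}$$
where $Q$ is the orthogonal projector onto $E^\perp$. Note that $Q(\operatorname{im}A)\subset\operatorname{im}A$, since $E\subset\operatorname{im}A$.

**Lemma 3.2** *The linear span $V$ of the operators $P_A:N\to E^\perp$, $A\in\mathcal A$, contains no operator of rank one.*

*Proof* We have $\operatorname{rank}QA=r-\dim E$ and $\ker P_A=\ker QA$. Thus all elements of the convex set $\mathcal P:=\{P_A:A\in\mathcal A\}$ have the same rank $q$. Their positive multiples form a set with nonempty interior in $V$. Hence all minors of order $q+1$ vanish on $V$.

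Suppose that $zw^\top\in V$, where $z\in E^\perp$ and $w\in N$. For every $P\in\mathcal P$,
$$z\in\operatorname{im}P\quad\text{or}\quad w\perp\ker P,$$
since otherwise $P+zw^\top$ would have rank $q+1$. On $\mathcal P$, each alternative is expressed by the vanishing of polynomials in $P$, namely the minors of order $q+1$ of an augmented matrix.

One of the alternatives holds on all of $\mathcal P$. Otherwise, two such polynomials would be nonzero at the respective endpoints of a segment in $\mathcal P$, while their product would vanish along the segment.

The first alternative gives $z\in\operatorname{im}A$ for all $A\in\mathcal A$, so $z\in E\cap E^\perp$. The second gives $w\perp N$. In either case $zw^\top=0$. □

The space $V$ need not be trivial. For instance, a small ball in the space of skew-symmetric $3\times3$ matrices, centered at a nonzero matrix, has constant rank two, with $E=\{0\}$ and $N=\mathbb R^3$.

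The next lemma is the only place where (A1) is used. We need two standard consequences of the weak continuity of minors [11,15]. Integrals of pullbacks of a smooth form converge when the mappings converge uniformly with bounded Lipschitz constants. Also, $d(f^*\omega)=f^*d\omega$ in the sense of distributions, for Lipschitzian $f$ and smooth $\omega$.

**Lemma 3.3** *Let $O\subset\mathbb R^n$ be open and convex, and let $f:O\to\mathbb R^s$ be Lipschitzian with $\operatorname{rank}f'\le r$ almost everywhere. Let $f$ be differentiable at $x'\in O$, set $y:=f(x')$, and let $J:\mathbb R^r\to\mathbb R^n$ be linear with $f'(x')J$ injective. Then, for all small $t>0$, the mapping*
$$S^{r-1}\ni\theta\mapsto x'+tJ\theta$$
*takes values in $O\setminus f^{-1}(y)$ and is not null-homotopic there.*

*Proof* Choose $t_0,c>0$ such that $x'+J\theta\in O$ and $|f(x'+J\theta)-y|\ge c|\theta|$ on $D:=B^r(0,t_0)$. The spheres with $t\le t_0$ are then mutually homotopic in $O\setminus f^{-1}(y)$. Suppose they are null-homotopic. Then there is a smooth $\Gamma:D\to O\setminus f^{-1}(y)$ that agrees with $\theta\mapsto x'+J\theta$ on $\partial D$.

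Take a smooth $r$-form $\omega$ supported in $B^s(0,1)$ with $\int_{\mathbb R^r}(f'(x')J)^*\omega=1$. Let $\omega_\eta$ be its pullback under $z\mapsto(z-y)/\eta$. For small $h\in\mathbb R^n$, set
$$I_\eta(h):=\int_D\big(f(x'+h+J\,\cdot)\big)^*\omega_\eta .$$
For $h=0$, the integrand vanishes when $|\theta|>\eta/c$. As $\eta\to0$, the mappings $\theta\mapsto(f(x'+\eta J\theta)-y)/\eta$ converge to $f'(x')J$ locally uniformly, with bounded Lipschitz constants. Hence $I_\eta(0)\to1$. Fix $\eta<\min_D|f\circ\Gamma-y|$ with $I_\eta(0)>0$. Then $I_\eta(h)>0$ for all small $h$.

The form $\alpha:=f^*\omega_\eta$ is bounded and vanishes near $\Gamma(D)$. It is closed, because $f^*d\omega_\eta=0$ by the rank assumption. For small $\tau$, its mollification $\alpha_\tau$ is smooth and closed, hence exact, on a convex neighborhood of $\Gamma(D)\cup(x'+JD)$. It also vanishes on $\Gamma(D)$. By Stokes' theorem,
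$$\int_D(x'+J\,\cdot)^*\alpha_\tau=\int_D\Gamma^*\alpha_\tau=0.$$
By Fubini's theorem, the left-hand side is an average of the positive numbers $I_\eta(h)$. This is a contradiction. □

## 4 Global Rank Theorem

**Theorem 4.1** *Let $\mathcal A$ be a nonempty compact convex set of operators from $\mathbb R^n$ to $\mathbb R^m$, all of rank $r\ge1$, and let $k_0:=\min_{A\in\mathcal A}\sigma_r(A)$. There is $C\ge1$ such that every $G\in\mathcal G(\mathcal A)$ can be written as $G=\iota\circ g$, where:*

*(i) $g:\mathbb R^n\to\mathbb R^r$ is $C$-Lipschitzian, and $g\in\mathcal G(\mathcal B)$ for some compact convex set $\mathcal B$ of surjective operators;*

*(ii) $\iota:\mathbb R^r\to\mathbb R^m$ satisfies $C^{-1}|p-p'|\le|\iota(p)-\iota(p')|\le C|p-p'|$ for all $p,p'$;*

*(iii) there is a continuous $R:\mathbb R^n\times\mathbb R^r\to\mathbb R^n$ satisfying (2).*

*Moreover,*
$$\operatorname{dist}(x,G^{-1}(y))\le\frac{|G(x)-y|}{k_0}\qquad\forall\,x\in\mathbb R^n,\ \forall\,y\in G(\mathbb R^n). \tag{4}$$

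In particular, $G(\mathbb R^n)$ is a bi-Lipschitzian copy of $\mathbb R^r$. On it, $y\mapsto R(\bar x,\iota^{-1}(y))$ is a continuous and calm selection of solutions through any prescribed point $\bar x$.

*Proof* We use the notation (3), set $a:=\max_{A\in\mathcal A}\|A\|$, and proceed in four steps.

1\. We first show that $P_{G'(x)}$ does not depend on $x$. For almost every $v\in N^\perp$, the mapping $\psi_v(u):=QG(u+v)$, $u\in N$, has its derivative in $\mathcal P\subset V$ almost everywhere. Let $\Theta$ be the orthogonal projector onto $V^\perp$ in the space of operators from $N$ to $E^\perp$. Then $\Theta\psi_v'=0$, and the Fourier transform gives $\Theta(\widehat\psi_v\,\zeta^\top)=0$, where $\zeta\in N$ is the dual variable.

By Lemma 3.2, the linear mapping $z\mapsto\Theta(z\zeta^\top)$ is injective for $\zeta\ne0$. It has a left inverse depending smoothly on $\zeta\ne0$, so the tempered distribution $\widehat\psi_v$ is supported at the origin. Thus $\psi_v$ is a polynomial. Being Lipschitzian, it is affine.

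For two such values $v,v'$, the difference $\psi_v-\psi_{v'}$ is bounded, so their linear parts coincide. By continuity, there is $P\in\mathcal P$ such that
$$QG(x+u)=QG(x)+Pu\qquad\forall\,x\in\mathbb R^n,\ \forall\,u\in N. \tag{5}$$
Consequently $G\in\mathcal G(\mathcal A_P)$, where $\mathcal A_P:=\{A\in\mathcal A:P_A=P\}$ is compact and convex. All operators $QA$ with $A\in\mathcal A_P$ have the same kernel $N_0:=\ker P$.

2\. Let $\pi$ be the orthogonal projector onto $L:=N_0^\perp$. Since $\dim L=r-\dim E$, we may identify $E\times L$ isometrically with $\mathbb R^r$. Set
$$g(x):=\big((I-Q)G(x),\ \pi x\big),\qquad \iota(e,l):=e+QG(l).$$
By (5), $QG(x)=QG(\pi x)$, so $G=\iota\circ g$.

Let $A\in\mathcal A_P$ and $l\in L$. Since $QAl\in\operatorname{im}A$, there is $w$ with $Aw=QAl$ and $|w|\le|QAl|/k_0$. Then $QA(w-l)=0$, so $\pi w=l$. Therefore
$$k_0|l|\le|QAl|\le a|l|.$$
Together with (1) for $\mathcal A_P$, this proves (ii).

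3\. The derivative of $g$ belongs almost everywhere to $\mathcal B:=\{((I-Q)A,\pi):A\in\mathcal A_P\}$. Given $A\in\mathcal A_P$ and $(e,l)\in E\times L$, choose $w_0$ with
$$Aw_0=e-(I-Q)Al,\qquad |w_0|\le(|e|+a|l|)/k_0.$$
This is possible since the right-hand side of the equation lies in $E$. For the same reason $w_0\in N_0$, so $((I-Q)A,\pi)$ maps $l+w_0$ to $(e,l)$. Hence the elements of $\mathcal B$ are surjective, with bounds depending only on $k_0$ and $a$. This gives (i), and Lemma 3.1 gives (iii).

4\. It remains to prove (4). Let $y=G(x^*)$, and set
$$z:=y-G(x),\qquad W:=x^*-x+N_0,\qquad \mathcal A':=\{A\in\mathcal A_P:QA(x^*-x)=Qz\}.$$
For $w\in W$ we have $QG(x+w)=Qy$. By (1), it follows that
$$G(x+w)-G(x)=Aw\quad\text{for some }A\in\mathcal A'. \tag{6}$$
If $A\in\mathcal A'$, then $z\in\operatorname{im}A$, and all solutions of $Aw=z$ lie in $W$. One of them therefore lies in the compact convex set $D:=W\cap B^n(0,|z|/k_0)$.

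By the minimax theorem, for every $\lambda\in\mathbb R^m$ the set
$$\Phi(\lambda):=\{w\in D:\ \langle\lambda,Aw-z\rangle\ge0\ \ \forall\,A\in\mathcal A'\}$$
is nonempty. These sets are convex, and $\Phi$ has a closed graph. Kakutani's theorem gives $w\in\Phi(y-G(x+w))$. Taking $A$ from (6), we obtain $-|y-G(x+w)|^2\ge0$. Thus $G(x+w)=y$ and $|w|\le|z|/k_0$. □

## 5 Local Rank Theorem

Theorem 4.1 does not apply to $f$ directly. Even for a smooth mapping of constant rank, convex combinations of derivatives at different points usually have a larger rank.

**Theorem 5.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be Lipschitz-continuous near $\bar x$ and satisfy (A1) and (A2). Set $k_0:=\min_{A\in\partial f(\bar x)}\sigma_r(\Pi A)$. For every sufficiently small $d>0$, the following assertions hold with $M:=f(B^n(\bar x,d))$.*

*(a) For any $k\in(0,k_0)$, all $x$ near $\bar x$, and all $y\in M$ near $f(\bar x)$,*
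$$\operatorname{dist}(x,f^{-1}(y))\le\frac{|\Pi(f(x)-y)|}{k}.$$

*(b) There are $c>0$ and a continuous mapping $T$, from a neighborhood of $(\bar x,f(\bar x))$ in $\mathbb R^n\times\mathbb R^s$ to $\mathbb R^n$, such that*
$$|T(x,y)-x|\le c|f(x)-y|,\qquad |f(T(x,y))-y|\le c\operatorname{dist}(y,M).$$

*(c) There is $c>0$ such that, for all $y\in M$ near $f(\bar x)$ and all small $\rho>0$,*
$$c^{-1}\rho^r\le\mathcal H^r(M\cap B^s(y,\rho))\le c\rho^r.$$

By (b), $x(y):=T(\bar x,y)$ is continuous and calm, and solves $f(x(y))=y$ for all $y\in M$ near $f(\bar x)$. For other right-hand sides, its residual is within a constant factor of the least one attainable on $B^n(\bar x,d)$. The mapping $f\circ x(\cdot)$ retracts a neighborhood of $f(\bar x)$ into $M$. For $\Pi=I$, linear mappings show that $k_0$ in (a) cannot be increased.

Rescaling $\Pi$, we assume that $\|\Pi\|\le1$. Set
$$F:=\Pi f,\qquad\mathcal A:=\Pi\,\partial f(\bar x).$$
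Then $\operatorname{dist}(\Pi f'(x),\mathcal A)\to0$ as $x\to\bar x$ through points of differentiability of $f$. Fix an open ball $O$ centered at $\bar x$ on which $f$ is Lipschitzian, (A1) holds, and $\sigma_r(\Pi f'(x))\ge k_0/2$ wherever $f'(x)$ exists.

Let $C$ be the constant of Theorem 4.1 for $\mathcal A$. Increase it so that $C\ge1/k_0$ and $f$ is $C$-Lipschitzian on $O$, and put $\Lambda:=4C^2$. We call the elements of $\mathcal G(\mathcal A)$ *models*. For a model $G=\iota\circ g$, we write $R$ for the mapping in (2). We write $\varphi:\mathbb R^m\to\mathbb R^r$ for a $C$-Lipschitzian extension of $\iota^{-1}$, which exists by Kirszbraun's theorem.

**Lemma 5.1** *For every $\delta>0$ there is a neighborhood of $\bar x$ such that, for each ball $B^n(x,\rho)$ contained in it, some model $G$ satisfies $|F-G|\le\delta\rho$ on $B^n(x,\rho)$.*

*Proof* Suppose this fails for some $\delta$ and some balls $B^n(x_j,\rho_j)\subset B^n(\bar x,1/j)$. For large $j$, the mappings
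$$F_j(w):=\big(F(x_j+\rho_jw)-F(x_j)\big)/\rho_j$$
are $C$-Lipschitzian on $B^n(0,\sqrt j)$. The essential supremum of $\operatorname{dist}(F_j',\mathcal A)$ over this ball tends to zero. A subsequence converges locally uniformly on $\mathbb R^n$, and the limit is a model because $\mathcal A$ is closed and convex. Translating and rescaling this model back gives a contradiction. □

For $y\in\mathbb R^s$ and $B^n(x,\Lambda\rho)\subset O$, a *linking sphere at $(x,\rho)$* is a continuous mapping $\gamma:S^{r-1}\to B^n(x,\Lambda\rho)$ that satisfies $|F\circ\gamma-\Pi y|\ge\rho$ and is not null-homotopic in $O\setminus f^{-1}(y)$. If such a sphere exists, the ball $B^n(x,\Lambda\rho)$ meets $f^{-1}(y)$, since the ball is contractible.

The following lemma is the key step.

**Lemma 5.2** *Let $d>0$ be sufficiently small. Let $x,x'\in B^n(\bar x,d)$, let $f$ be differentiable at $x'$, and set $y:=f(x')$. If $0<\rho\le2Cd$ and $|F(x)-\Pi y|\le\rho$, then there is a linking sphere at $(x,\rho)$.*

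*Proof* Set $\Lambda':=7\Lambda C^2$. By Lemma 5.1, we may take $d$ so small that, for all $x_1\in B^n(\bar x,d)$ and $0<\rho_1\le2Cd$, the ball $B^n(x_1,\Lambda'\rho_1)$ lies in $O$ and some model approximates $F$ on it within $\rho_1/(8C^2)$.

1\. We first move a linking sphere to a neighboring point and scale. Let $x_1,x_2\in B^n(\bar x,d)$ and $\rho_1,\rho_2\in(0,2Cd]$ satisfy
$$|x_2-x_1|\le\rho_1,\qquad \rho_1/2\le\rho_2\le2\rho_1,\qquad |F(x_2)-\Pi y|\le\rho_2. \tag{7}$$
Let $\gamma_1$ be a linking sphere at $(x_1,\rho_1)$. We construct one at $(x_2,\rho_2)$.

Take a model $G=\iota\circ g$ as above on $\mathbb B:=B^n(x_1,\Lambda'\rho_1)$. Choose $x^*\in B^n(x_1,\Lambda\rho_1)$ with $f(x^*)=y$, and set $p_0:=g(x^*)$ and $\varepsilon:=\rho_1/(4C^2)$. Then
$$C^{-1}|g(u)-p_0|-\varepsilon\le|F(u)-\Pi y|\le C|g(u)-p_0|+\varepsilon\qquad\forall\,u\in\mathbb B. \tag{8}$$
In particular,
$$|g(\gamma_1(\theta))-p_0|\ge\frac{\rho_1}{2C},\qquad |g(x_2)-p_0|\le2C\rho_2.$$
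Define
$$p(\theta):=p_0+2C\rho_2\,\frac{g(\gamma_1(\theta))-p_0}{|g(\gamma_1(\theta))-p_0|},\qquad \gamma_2(\theta):=R(x_2,p(\theta)).$$
By (2), $|\gamma_2(\theta)-x_2|\le4C^2\rho_2=\Lambda\rho_2$. Hence $\gamma_2$ takes values in $B^n(x_1,3\Lambda\rho_1)\subset\mathbb B$, and (8) gives $|F\circ\gamma_2-\Pi y|\ge2\rho_2-\varepsilon\ge\rho_2$.

Consider the homotopy
$$H_t:=R\big((1-t)\gamma_1+t\gamma_2,\ (1-t)\,g\circ\gamma_1+t\,g\circ\gamma_2\big),\qquad t\in[0,1].$$
It joins $\gamma_1$ to $\gamma_2$, since $R(u,g(u))=u$. As $|\gamma_1-\gamma_2|\le4\Lambda\rho_1$, we get from (2) that
$$|H_t-x_1|\le3\Lambda\rho_1+C^2\cdot4\Lambda\rho_1\le\Lambda'\rho_1.$$
The points $g(\gamma_1(\theta))$ and $g(\gamma_2(\theta))=p(\theta)$ lie on the same ray from $p_0$, both at distance at least $\rho_1/(2C)$. So does $g(H_t(\theta))$. By (8),
$$|F\circ H_t-\Pi y|\ge\rho_1/(2C^2)-\varepsilon>0.$$
Thus the homotopy lies in $O\setminus f^{-1}(y)$, and $\gamma_2$ is a linking sphere at $(x_2,\rho_2)$.

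2\. Choose a linear isometry $J:\mathbb R^r\to\mathbb R^n$ with $|\Pi f'(x')J\theta|\ge k_0|\theta|/2$. For all small $\tau>0$ and all $\theta\in S^{r-1}$,
$$|F(x'+\Lambda\tau J\theta)-\Pi y|\ge k_0\Lambda\tau/4\ge\tau.$$
By Lemma 3.3, there is therefore a linking sphere at $(x',\tau)$.

3\. Keeping the center $x'$, apply Step 1 finitely many times to increase the scale from $\tau$ to $2Cd$. Next replace the center $x'$ by $x$. This is allowed by (7), since $|x-x'|\le2d$ and $|F(x)-F(x')|\le2Cd$. Finally, keeping the center $x$, decrease the scale to $\rho$ in finitely many steps. The last condition in (7) holds throughout, because $|F(x)-\Pi y|\le\rho$. □

Fix $d$ as in Lemma 5.2. Points of differentiability are dense in $B^n(\bar x,d)$. Passing to the limit, and letting $\rho\to0$ if $F(x)=\Pi y$, we obtain
$$f^{-1}(y)\cap B^n\big(x,\Lambda|F(x)-\Pi y|\big)\ne\emptyset\qquad\forall\,x\in B^n(\bar x,d),\ \forall\,y\in M. \tag{9}$$
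The ball in (9) lies in $O$. Hence
$$|f(x)-y|\le C\Lambda|F(x)-\Pi y|\qquad\forall\,x\in B^n(\bar x,d),\ \forall\,y\in M. \tag{10}$$

We now patch the solutions of the model equations into one continuous step. Write $\Delta(y):=\operatorname{dist}(y,M)$.

**Lemma 5.3** *There are constants $c_3,c_4>0$ and a continuous mapping $S$, defined near $(\bar x,f(\bar x))$, such that*
$$|S(x,y)-x|\le c_3|f(x)-y|,\qquad |f(S(x,y))-y|\le\tfrac12|f(x)-y|+c_4\Delta(y). \tag{11}$$

*Proof* Set $\nu:=n+s+1$ and
$$c_1:=4\Lambda C^3,\quad c_2:=1+2Cc_1,\quad c_3:=4\nu c_1c_2^\nu,\quad c_4:=3c_1c_2^\nu,\quad \delta:=\frac1{2c_4}.$$
Let $Z$ be the set of pairs $(x_0,y_0)$ in a small open neighborhood of $(\bar x,f(\bar x))$ for which $\rho_0:=|f(x_0)-y_0|>0$. By Lemma 5.1, the neighborhood can be chosen so that, for each such pair,
$$\mathbb B_0:=B^n\big(x_0,(2c_3+1)\rho_0\big)\subset B^n(\bar x,d)$$
and some model $G$ satisfies $|F-G|\le\delta\rho_0$ on $\mathbb B_0$.

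1\. For this model, define the continuous mapping
$$S_0(u,y):=R(u,\varphi(\Pi y)),\qquad (u,y)\in\mathbb R^n\times\mathbb R^s.$$
Since $g=\varphi\circ G$, relation (2) gives
$$|S_0(u,y)-u|\le C^2|G(u)-\Pi y|\le c_1\big(|f(u)-y|+\delta\rho_0\big)\qquad\forall\,u\in\mathbb B_0. \tag{12}$$

Suppose that $|y-y_0|\le\rho_0$ and $u':=S_0(u,y)\in\mathbb B_0$. Let $y'\in M$ be nearest to $y$. Then $|y'-f(x_0)|\le4\rho_0$, so (9) provides $x^*\in B^n(x_0,4\Lambda\rho_0)\subset\mathbb B_0$ with $f(x^*)=y'$. We have
$$|G(u')-G(x^*)|\le C|\varphi(\Pi y)-\varphi(G(x^*))|\le C^2(\Delta(y)+\delta\rho_0).$$
Hence $|F(u')-\Pi y'|\le3C^2(\Delta(y)+\delta\rho_0)$. Applying (10) to $u'$ and $y'$, we get
$$|f(S_0(u,y))-y|\le c_1\big(\Delta(y)+\delta\rho_0\big). \tag{13}$$

2\. Cover $Z$ by the open sets
$$\{(x,y)\in Z:\ |x-x_0|<\rho_0,\ \ |y-y_0|<\rho_0,\ \ \rho_0/2<|f(x)-y|<2\rho_0\}.$$
The covering dimension of $Z$ is at most $n+s$. There is therefore a locally finite continuous partition of unity $\{\lambda_i\}_{i\ge1}$, with each support contained in a member of this cover, such that at most $\nu$ of the functions are nonzero at any point. Denote the data of the corresponding member by $\rho_i,\mathbb B_i,S_i$. Set $\chi_i:=\min\{1,\nu\lambda_i\}$. At every point of $Z$, at least one $\chi_i$ equals $1$.

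For $(x,y)\in Z$, define
$$u_0:=x,\qquad u_i:=u_{i-1}+\chi_i(x,y)\big(S_i(u_{i-1},y)-u_{i-1}\big).$$
Locally, only finitely many steps are nontrivial. Thus $S(x,y):=\lim_iu_i$ is continuous on $Z$.

3\. Fix $(x,y)\in Z$, and put $\rho:=|f(x)-y|$ and $e_i:=|f(u_i)-y|+\delta\rho$. Then $e_0\le2\rho$. At most $\nu$ indices have $\chi_i(x,y)>0$, and for each of them $\rho/2<\rho_i<2\rho$ and $B^n(x,c_3\rho)\subset\mathbb B_i$.

For such an index, if $u_{i-1}\in\mathbb B_i$, then (12) gives
$$|S_i(u_{i-1},y)-u_{i-1}|\le2c_1e_{i-1}.$$
If also $u_i\in\mathbb B_i$, then $e_i\le c_2e_{i-1}$. By induction and the choice of $c_3$, all the points $u_i$ and $S_i(u_{i-1},y)$ for these indices lie in $B^n(x,c_3\rho)$. This proves the first inequality in (11).

At an index with $\chi_i(x,y)=1$, inequality (13) gives $e_i\le3c_1(\Delta(y)+\delta\rho)$. The remaining steps multiply this bound by at most $c_2^\nu$. Therefore
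$$|f(S(x,y))-y|\le c_4\big(\Delta(y)+\delta\rho\big),$$
which is the second inequality. Finally, set $S(x,y):=x$ when $f(x)=y$. The first inequality in (11) shows that this extension is continuous. □

*Proof of Theorem 5.1* (a) Fix $\delta\in(0,1/2)$ with $(1+2\delta)/k_0+2\Lambda\delta\le1/k$. Let $x$ be close to $\bar x$, let $y\in M$ be close to $f(\bar x)$, and set $\rho:=|F(x)-\Pi y|$. By (9), there is $x^*\in B^n(x,\Lambda\rho)$ with $f(x^*)=y$. We may assume that $\rho>0$.

Take a model with $|F-G|\le\delta\rho$ on $B^n(x,\Lambda\rho)$. By (4), there is $x_1$ such that
$$G(x_1)=G(x^*),\qquad |x_1-x|\le(1+2\delta)\rho/k_0\le\Lambda\rho.$$
Then $|F(x_1)-\Pi y|\le2\delta\rho$, and (9) gives $\operatorname{dist}(x_1,f^{-1}(y))\le2\Lambda\delta\rho$. This proves (a).

(b) Let $(x,y)$ be close to $(\bar x,f(\bar x))$, and set $\rho:=|f(x)-y|\ge\Delta(y)$. If $\rho=0$, put $T(x,y):=x$. Otherwise, define
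$$\mu_j:=\min\big\{1,\max\{0,\,2-2^j\Delta(y)/\rho\}\big\},$$
$$x_0:=x,\qquad x_{j+1}:=x_j+\mu_j\big(S(x_j,y)-x_j\big).$$
If $\mu_j>0$, then $\Delta(y)<2^{1-j}\rho$ and all preceding weights equal $1$. In this case (11) gives
$$|f(x_j)-y|\le2^{-j}\rho+2c_4\Delta(y)\le(1+4c_4)2^{-j}\rho. \tag{14}$$
Consequently $|x_{j+1}-x_j|\le c_3(1+4c_4)2^{-j}\rho$ for all $j$. On a small enough neighborhood, the pairs $(x_j,y)$ stay in the domain of $S$ and the iterates converge uniformly. Their limit $T(x,y)$ satisfies the first inequality in (b). It is continuous where $\rho>0$ by uniform convergence, and where $\rho=0$ by that inequality.

If $\Delta(y)=0$, then (14) gives $f(T(x,y))=y$. If $\Delta(y)>0$, let $j$ be the last index with $\mu_j>0$; it exists since $\mu_0=1$. Then $2^{-j}\rho\le\Delta(y)$ and $T(x,y)=x_{j+1}$. By (11) and (14),
$$|f(T(x,y))-y|\le(1+Cc_3)|f(x_j)-y|\le(1+Cc_3)(1+2c_4)\Delta(y).$$

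(c) By (9), every $y\in M$ near $f(\bar x)$ equals $f(x)$ for some $x$ near $\bar x$. Let $\rho$ be small. Divide the cube $x+[-\Lambda\rho,\Lambda\rho]^n\subset O$ into congruent cubes of diameter less than $\rho/C$, their number depending only on $n$ and $C$. Let $\Sigma$ be the union of their $r$-dimensional faces. We claim that
$$\{y'\in M:\ |y'-y|<\rho\}\subset f(\Sigma). \tag{15}$$

By density and compactness, it suffices to consider $y'=f(x')$, where $x'\in B^n(\bar x,d)$ is a point of differentiability. Lemma 5.2 gives a linking sphere $\gamma$ for $y'$ at $(x,\rho)$. Since $|F\circ\gamma-\Pi y'|\ge\rho$, no small cube that meets the range of $\gamma$ meets $f^{-1}(y')$. By cellular approximation within the union of these cubes, $\gamma$ is homotopic in $O\setminus f^{-1}(y')$ to a mapping into the $(r-1)$-skeleton of the grid. That mapping is null-homotopic in $\Sigma$, which is the $r$-skeleton of a contractible complex. Hence $\Sigma$ meets $f^{-1}(y')$, proving (15). The upper estimate follows, since $f$ is Lipschitzian.

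For the lower estimate, take a model with $|F-G|\le\rho/(2C)$ on $B^n(x,C\rho)$. For $p\in B^r(g(x),\rho)$ we have
$$R(x,p)\in B^n(x,C\rho),\qquad |\varphi(F(R(x,p)))-p|\le\rho/2.$$
By Brouwer's theorem, the range of $p\mapsto\varphi(F(R(x,p)))$ contains $B^r(g(x),\rho/2)$. Thus the image of $M\cap B^s(y,C^2\rho)$ under the $C$-Lipschitzian mapping $\varphi\circ\Pi$ contains an $r$-dimensional ball of radius $\rho/2$. This gives the lower estimate. □

## 6 Functional Dependence and Constraint Systems

**Corollary 6.1** *Let $f=(f^1,f^2):\mathbb R^n\to\mathbb R^r\times\mathbb R^{s-r}$ be Lipschitz-continuous near $\bar x$ and satisfy (A1). If all elements of $\partial f^1(\bar x)$ are surjective, then $f^2=\Phi\circ f^1$ near $\bar x$ for some Lipschitzian mapping $\Phi$. Near $f(\bar x)$, the local image $M$ is the graph of $\Phi$.*

*Proof* Assumption (A2) holds for the projection $\Pi$ onto $\mathbb R^r$. By (10), the restriction of $\Pi$ to $M$ is injective and has a Lipschitzian inverse. By Theorem 2.1, $\Pi M$ contains a neighborhood of $f^1(\bar x)$. □

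Next consider the set
$$D:=\{x\in\mathbb R^n:\ f_i(x)=0,\ i\in I_0,\quad f_i(x)\le0,\ i\in I_1\},$$
where $I_0,I_1$ are finite and disjoint, and all $f_i$ are Lipschitz-continuous near $\bar x\in D$. Discarding inactive constraints, we assume that $f_i(\bar x)=0$ for all $i$. Write $f_J:=(f_i)_{i\in J}$. For smooth data, the hypothesis below is the relaxed form [16] of Janin's constant rank constraint qualification [17].

**Corollary 6.2** *Suppose that, for every nonempty $J$ with $I_0\subset J\subset I_0\cup I_1$, the mapping $f_J$ either is constant near $\bar x$ or satisfies (A1) and (A2), with $r$ and $\Pi$ depending on $J$. Then there is $c>0$ such that, for all $x$ near $\bar x$,*
$$\operatorname{dist}(x,D)\le c\Big(\sum_{i\in I_0}|f_i(x)|+\sum_{i\in I_1}\max\{0,f_i(x)\}\Big).$$

*Proof* Let $v$ be the expression in parentheses. Start with $x_0:=x$ and $J_0:=I_0$. Given $x_j\notin D$, set
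$$J_{j+1}:=J_j\cup\{i\in I_1:f_i(x_j)>0\}.$$
By Theorem 5.1(a) with $y=0$, there is $x_{j+1}$ with $f_{J_{j+1}}(x_{j+1})=0$ and $|x_{j+1}-x_j|=O(|f_{J_{j+1}}(x_j)|)$.

The first step has length $O(v)$. For $j\ge1$, the old constraints vanish at $x_j$, and each new one satisfies $f_i(x_0)\le0<f_i(x_j)$. Hence $|f_{J_{j+1}}(x_j)|=O(|x_j-x_0|)$. Every step after the first adds an index, so the process reaches $D$ in at most $|I_1|+1$ steps, of total length $O(v)$. □

By exact penalization and the chain rule for limiting subgradients [18], the hypothesis of Corollary 6.2 is a constraint qualification. If $\bar x$ locally minimizes a locally Lipschitzian function $f_0$ on $D$, then $0\in\partial f_0(\bar x)+\sum_i\lambda_i\partial f_i(\bar x)$ for some multipliers with $\lambda_i\ge0$, $i\in I_1$.

## 7 Conclusions and Open Questions

Under (A1) and (A2), a degenerate Lipschitzian equation is stably and continuously solvable relative to its local image, and this image is $r$-dimensional. Surjectivity and a common nonsingular block are both unnecessary. If all derivatives lie in one compact convex set of constant rank, the mapping has an exact global factorization.

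We have not obtained a local normal form. The image is a Lipschitzian manifold in the settings of Theorem 4.1 and Corollary 6.1. In general, we have shown only that, near $f(\bar x)$, it is a neighborhood retract, satisfies the estimates of Theorem 5.1(c), and is covered by finitely many Lipschitzian images of $r$-dimensional cubes. Is it always a topological, or even a Lipschitzian, manifold?

A second question concerns constants. For $\Pi=I$, the distance estimate in Theorem 5.1(a) holds with every $k<k_0$, while our continuous selection has a larger calmness constant. Theorem 2.1 achieves $1/k$ when $r=s$. We do not know whether this is possible for every rank.
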